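# Dimension reduction under unknown linear differential equations with polynomial coefficients, and a characterization of the additive coefficient model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a $\beta$-Hölder regression function on a $d$-dimensional cube. Suppose that, for every set of $k+1$ variables, it satisfies some nontrivial linear differential equation with derivatives in those variables only and with polynomial coefficients. The equations are unknown and may be degenerate; only a bound on their orders and degrees is given. We show that the minimax averaged squared prediction error has the exact order $n^{-2\beta/(2\beta+k)}$. One forecaster attains this rate for all $k$ and $\beta$, under any predictable design and martingale difference errors of bounded conditional variance. The result covers additive coefficient models with unknown piecewise algebraic tuning variables and regressors of bounded complexity, without identifiability or smoothness of the components. For each fixed system, on almost every small cube around a generic point, the exponent under the least favorable design is determined by the functional dimension of the system. Finally, among closed linear models of smooth functions that are invariant under changes of origin and units, only submodels of additive coefficient models with monomial regressors have the univariate rate.

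*Keywords:* Additive coefficient model; Curse of dimensionality; Functional dimension; Identifiability; Minimax rate; Out-of-sample forecast; Weyl algebra

## 1. Introduction

A regression function of $d$ variables with smoothness $\beta$ can be estimated with squared error of order $n^{-2\beta/(2\beta+d)}$, and no better (Stone 1982). Stone (1985) put forward the heuristic *dimensionality reduction principle*: if the model is built from functions of at most $k$ variables, then $k$ should replace $d$. The principle has been verified for one structure after another, including additive and interaction models (Stone 1985, 1994), projection pursuit (Chen 1991) and compositions (Baraud & Birgé 2014, Schmidt-Hieber 2020). These results start from a representation of the regression function and assume that its components are smooth.

For a response $Y_i$ and a predictor vector $\mathbf Z_i$, write

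$$Y_i=m(\mathbf Z_i)+\varepsilon_i. \tag{1.1}$$

Xue & Yang (2006a) unified the additive model, the functional coefficient model of Chen & Tsay (1993) and the varying coefficient model of Hastie & Tibshirani (1993) in the additive coefficient model

$$m=\sum_{l=1}^{d_1}\sum_{s=1}^{d_2}\alpha_{ls}(X_s)T_l. \tag{1.2}$$

Here the tuning variables $X_s$ and the regressors $T_l$ are taken from $\mathbf Z$. They obtained the univariate rate by marginal integration. Spline and backfitting estimators followed (Xue & Yang 2006b, Liu & Yang 2010). Lee, Mammen & Park (2012) allowed the two groups of variables to overlap, under suitable identification constraints.

The sunspot example of Xue & Yang (2006a, Section 4.3) shows a limitation of theories based on components. The authors observe that two competing models violate their own density assumptions, because the regressors determine the tuning variable. They also show that one competitor, a single-index coefficient model of Xia & Li (1999), is unidentifiable. Yet that model forecasts best. This raises two questions. Which property of $m$ itself, rather than of a representation, produces the lower-dimensional rate? And is there a natural model larger than (1.2) that keeps the univariate rate?

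Our starting point is that (1.2) satisfies $\partial_s^2\partial_{s'}^2m=0$ for all $s\ne s'$, whether or not the variables overlap. We prove that the existence of such equations is enough. If every $k+1$ variables are tied by some linear differential equation with polynomial coefficients, of bounded order and degree, then a Hölder function $m$ on a cube can be predicted at the $k$-dimensional rate. The equations need not be known, and no logarithmic factor is lost. The following are special cases.

1. Model (1.2), with any overlap of variables and with the roles of the variables unknown.
2. Index coefficient models (Xia & Li 1999, Fan, Yao & Cai 2003) and projection pursuit, with no separation between directions.
3. More generally,
$$m(\mathbf z)=\sum_{j=1}^K\alpha_j\{\mathbf X_j(\mathbf z)\}\,T_j(\mathbf z), \tag{1.3}$$
where $\mathbf X_j(\mathbf z)\in\mathbb R^k$ and $T_j(\mathbf z)$ are unknown piecewise algebraic functions, of bounded number and degree. The $\alpha_j$ need only be continuous. Smoothness is required of $m$ alone.
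4. Solutions of one unknown linear equation with polynomial coefficients, of any type, for which $k=d-1$.

We also prove two converses. For each fixed system the exponent is sharp on almost every small cube around a generic point, under a least favorable design. Among closed linear models invariant under changes of origin and units, model (1.2) with monomial regressors contains every model with the univariate rate.

The closest statistical work concerns regression with a known equation. Doumèche, Bach, Biau & Boyer (2024a, 2024b) bound the risk through an effective dimension, which they evaluate for $d/dx$ on an interval and study numerically for other operators. Koshizuka & Sato (2025) bound it by the dimension of the constraint set in a fixed finite basis. Doumèche (2026) studies how accurately an equation must hold in order to help. Juditsky & Nemirovski (2010) adapt to unknown shift-invariant local structure on a regular grid, with rates that involve the ambient dimension. We know of no earlier result giving the reduced dimension for general systems with variable coefficients, known or unknown.

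Several of our tools come from algebra. The counting of operators and the use of complex powers of a polynomial go back to Bernstein (1972). Lemma A.1 is related in spirit to Joseph's proof of Bernstein's inequality (see Coutinho 1995) and to the moment recurrences of Bréhard, Joldes & Lasserre (2019). Orthogonal expansions and sign patterns were combined by Maiorov (1999) to study ridge functions.

Section 2 defines the class and states the results. Section 3 describes the forecaster, and Section 4 gives examples. The theorems are proved in the Appendix.

## 2. The estimators

### 2.1 Models without identification

Let $\mathcal Z=[-1,1]^d$, $1\le k\le d$ and $r\ge1$. We say that a continuous function $m$ on $\mathcal Z$ belongs to $\mathcal D(k,r)$ if the following holds. There is a nonzero polynomial $g$ of degree at most $r$ and, for each $S\subset\{1,\dots,d\}$ with $k+1$ elements, a nonzero operator

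$$P_S=\sum_{|\gamma|\le r,\ \gamma_s=0\text{ for }s\notin S}a_{S\gamma}(\mathbf z)\,\partial^\gamma,\qquad a_{S\gamma}\text{ polynomials of degree at most }r, \tag{2.1}$$

such that $P_Sm=0$ in the sense of distributions on $\{\mathbf z\in(-1,1)^d:g(\mathbf z)\neq0\}$. For $k=d$ there is no restriction. The definition refers to $m$ only, so no identification problem arises.

Call a function $u$ *piecewise algebraic of degree $b$* if there are nonzero polynomials $g_u(\mathbf z)$ and $F(\mathbf z,y)$, of degree at most $b$, such that on $\mathcal Z\cap\{g_u\ne0\}$ the function $u$ is continuous and $F\{\mathbf z,u(\mathbf z)\}=0$. Examples are indices, ratios, Euclidean distances, order statistics and threshold indicators.

**Lemma 1.** *Let $m$ be continuous on $\mathcal Z$ and have the form (1.3) off the zero sets of the $g_u$. Suppose that the $\alpha_j$ are continuous on $\mathbb R^k$, and that the $T_j$ and the coordinates of the $\mathbf X_j$ are piecewise algebraic of degree $b$. Then $m\in\mathcal D(k,r)$ for some $r$ depending only on $(d,K,b)$.*

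**Proof.** We use a counting argument in the style of Lipshitz (1988). Constants depend only on $(d,K,b)$. Let $u$ run through the $T_j$ and the coordinates of the $\mathbf X_j$.

Take the polynomial $F$ of each $u$ to be squarefree. It has degree $e_u\ge1$ in $y$, a leading coefficient $f_u(\mathbf z)$, and a nonzero resultant $\varrho_u(\mathbf z)=AF+B\,\partial_yF$, where $A$ and $B$ are polynomials of bounded degree. Put $g=\prod_ug_uf_u\varrho_u$. Where $g\neq0$, the implicit function theorem shows that $u$ is smooth, with

$$\partial_su=-(B\,\partial_sF)(\mathbf z,u)/\varrho_u.$$

Let $\Delta=b+\deg g$. Let $\mathcal A_i$ be the span of the functions $g^{-i}p(\mathbf z)\prod_uu^{n_u}$ with $\deg p\le\Delta i$ and $0\le n_u<e_u$. These spaces increase with $i$, and $\dim\mathcal A_i\le C(i+1)^d$. The equation $F=0$ expresses $u^{e_u}$ through lower powers. Hence, for some integer $c$, the operator $\partial_s$ and multiplication by $z_s$, $u$ or $\partial_su$ all map $\mathcal A_i$ into $\mathcal A_{i+c}$.

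Suppose first that the $\alpha_j$ are smooth. For $|a|,|\gamma|\le r$, the chain rule gives

$$\mathbf z^a\partial^\gamma m=\sum_{j=1}^K\sum_{|\delta|\le r}p^{a\gamma}_{j\delta}\cdot(\partial^\delta\alpha_j)\circ\mathbf X_j,\qquad p^{a\gamma}_{j\delta}\in\mathcal A_{c(2r+1)},$$

where the $p^{a\gamma}_{j\delta}$ do not depend on the $\alpha_j$. The arrays $(p^{a\gamma}_{j\delta})_{j,\delta}$ lie in a space of dimension at most $Cr^{d+k}$. There are $\binom{r+d}{d}\binom{r+k+1}{k+1}$ pairs $(a,\gamma)$ with $\gamma$ supported in $S$. For a large enough $r\ge\deg g$, the arrays are therefore linearly dependent. A dependence defines a nonzero $P_S$ that annihilates (1.3) for all smooth $\alpha_j$. Locally uniform approximation extends the equation to continuous $\alpha_j$. ■

### 2.2 The model

We observe (1.1) for $i=1,\dots,n$, and make two assumptions, with constants $\sigma,M,\beta>0$.

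**(A1)** For some filtration $(\mathcal F_i)$, $\mathbf Z_i$ is $\mathcal F_{i-1}$-measurable and $Y_i$ is $\mathcal F_i$-measurable. On the event $\{\mathbf Z_i\in\mathcal Z\}$, $E(\varepsilon_i\mid\mathcal F_{i-1})=0$ and $E(\varepsilon_i^2\mid\mathcal F_{i-1})\le\sigma^2$.

**(A2)** The Hölder norm $\|m\|_{C^\beta(\mathcal Z)}$, which includes the supremum norm, is at most $M$.

The predictors may be lags of $Y_i$. They need not be stationary or mixing, and need not have a density. The cube plays the role of the support of the weight function in Xue & Yang (2006a), and nothing is assumed outside it.

A *forecaster* is a sequence of functions $\hat m_i$, each computed from the first $i-1$ observations. Its averaged squared prediction error, in excess of the noise, is

$$\mathrm{ASPE}_n=\frac1n\sum_{i=1}^nE\left[1\{\mathbf Z_i\in\mathcal Z\}\{\hat m_i(\mathbf Z_i)-m(\mathbf Z_i)\}^2\right].$$

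For a class $\mathcal M$, let $\mathfrak R_n(\mathcal M)$ be the infimum over forecasters of the supremum of $\mathrm{ASPE}_n$. The supremum is over all $m\in\mathcal M$ satisfying (A2) and all laws satisfying (A1). The same definitions apply to any other cube.

For i.i.d. data with design law $\nu$ on $\mathcal Z$, Jensen's inequality gives

$$E\Big\|n^{-1}\sum_i\hat m_i-m\Big\|^2_{L^2(\nu)}\le\mathrm{ASPE}_n. \tag{2.2}$$

Thus upper bounds for forecasting apply to ordinary estimation, and lower bounds for estimation apply to forecasting.

### 2.3 Approximation by small linear spaces

Let $\mathcal P_J$ be the space of polynomials of degree at most $J$ in each variable. Let $\Pi_J$ be the orthogonal projection onto $\mathcal P_J$ under the uniform distribution on $\mathcal Z$. Distances are in the supremum norm.

**Theorem 1.** *There is a constant $C=C(d,r)$ with the following properties.*

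*(a) Fix $g$ and the operators (2.1). For every $J\ge1$, the projections $\Pi_Jm$ of all continuous solutions span a space of dimension at most $CJ^k$.*

*(b) For every $n\ge2$ there is a list $\mathcal L_{n,k}$ of at most $n^C$ sequences $(V_1,\dots,V_n)$ of linear spaces, with $V_J\subset\mathcal P_{2J}$ and $\dim V_J\le CJ^k$. For every $m\in\mathcal D(k,r)$, some sequence in the list satisfies*

$$\operatorname{dist}(m,V_J)\le C\operatorname{dist}(m,\mathcal P_J)+\|m\|_\infty/n,\qquad J=1,\dots,n. \tag{2.3}$$

So $O(J^k)$ polynomials approximate as well as all $(J+1)^d$ of them. To see why, note that every linear map of $\mathcal P_J$ is a differential operator of order and degree $O(J)$. Modulo the equations, only $O(J^{d+k})$ such operators are independent. Each independent projection $\Pi_Jm$ accounts for $(J+1)^d$ of these dimensions, one for each test polynomial. The ratio of the two counts is $O(J^k)$.

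### 2.4 Estimator of the regression function

**Theorem 2.** *The forecaster of Section 3 depends only on $(n,d,r,M,\sigma)$. Under (A1) and (A2), for all $1\le k\le d$, $\beta>0$, $n\ge2$ and $m\in\mathcal D(k,r)$, it satisfies*

$$\mathrm{ASPE}_n\le Cn^{-2\beta/(2\beta+k)},$$

*where $C$ depends only on $(d,r,\beta,M,\sigma)$. Moreover, $\mathfrak R_n\{\mathcal D(k,r)\}\asymp n^{-2\beta/(2\beta+k)}$.*

The constant is uniform over all the equations, however degenerate. Ignorance of the equations contributes only $O(n^{-1}\log n)$ to the bound. By Lemma 1, the upper bound applies to every model (1.3) of bounded complexity whose regression function satisfies (A2).

### 2.5 Two converses

Consider any finite system $P_1m=\dots=P_hm=0$ of linear equations with real polynomial coefficients. Let $I$ be the left ideal that it generates among operators with rational coefficients. Order the derivatives by total order, and then lexicographically. Let $\Gamma$ be the set of exponents that are not the leading exponent of any nonzero element of $I$. These index the derivatives that the system leaves free.

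The number of $\delta\in\Gamma$ with $|\delta|\le J$ is a polynomial in $J$ for large $J$. Its degree $k$ is the classical *functional dimension*: the general analytic solution depends on arbitrary functions of $k$ variables and no more (see Kruglikov & Lychagin 2006).

**Theorem 3.** *Let the system have functional dimension $k\ge1$, and let $\mathcal M$ be the class of its continuous distributional solutions on a cube.*

*(a) On every cube, $\mathfrak R_n(\mathcal M)=O(n^{-2\beta/(2\beta+k)})$.*

*(b) For every $\mathbf z_0$ outside the zero set of some nonzero polynomial, there is $t_1>0$ with the following property. For almost every $t\in(0,t_1)$ and every $\beta>0$, on the cube $\mathbf z_0+t\mathcal Z$,*

$$\mathfrak R_n(\mathcal M)=n^{-2\beta/(2\beta+k)+o(1)}.$$

The lower bound uses Gaussian errors and an i.i.d. design that may depend on $n$. Some restriction on the cube is necessary. The equation $z_1\partial_1m+z_2\partial_2m=0$ has $k=1$, but its continuous solutions on $[-1,1]^2$ are constants.

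The next result assumes no equation, only that the model does not depend on the origin and scale of measurement.

**Theorem 4.** *Let $\mathcal M$ be a closed, infinite-dimensional linear subspace of $C^\infty(\mathbb R^d)$. Suppose that it is invariant under $m(\mathbf z)\mapsto m(\mathbf a+t\mathbf z)$ for all $\mathbf a\in\mathbb R^d$ and $t>0$.*

*(a) There is an integer $1\le k\le d$ such that $\mathfrak R_n(\mathcal M)=n^{-2\beta/(2\beta+k)+o(1)}$ for every $\beta>0$.*

*(b) One has $k=1$ if and only if there are finitely many vectors $\xi_s\in\mathbb C^d$ and monomials $T_l$ such that every $m\in\mathcal M$ has the form*

$$m(\mathbf z)=\operatorname{Re}\sum_l\sum_s\alpha_{ls}(\xi_s^T\mathbf z)\,T_l(\mathbf z), \tag{2.4}$$

*where $\alpha_{ls}$ is smooth if $\xi_s$ is real, and entire otherwise.*

*(c) If $k=1$ and $\mathcal M$ is also invariant under positive rescaling of each variable separately, the $\xi_s$ can be taken to be coordinate vectors. Then (2.4) is the additive coefficient model (1.2) with monomial regressors.*

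Spaces invariant under translations and coordinatewise dilations were described by Pinkus (1996), and the structural part of (c) is close to his description.

## 3. Implementation

Observations with $\mathbf Z_i\notin\mathcal Z$ are skipped. Formally, $Y_i$, $m(\mathbf Z_i)$ and all features are set to zero at those times. The forecaster combines polynomially many ridge regressions, as follows.

1. **Features.** Choose $k\le d$, a sequence in $\mathcal L_{n,k}$ and an integer $0\le\ell\le\log_2n$. Put $W_0=V_1$ and $W_j=V_{2^j}+V_{2^{j-1}}$ for $1\le j\le\ell$. By fact (F4) of the Appendix, $W_j$ has a basis $\psi_j$, written as a vector, that is orthonormal under some probability measure and satisfies $|\psi_j(\mathbf z)|^2\le\dim W_j$. Stack these bases as
$$\phi(\mathbf z)=\left(n^{-1/2}e^{(\ell-j)^2/2}\,\psi_j(\mathbf z)\right)_{0\le j\le\ell}. \tag{3.1}$$

2. **Ridge forecasts.** With $\phi_i=\phi(\mathbf Z_i)$, use the forecast of Vovk (2001) and Azoury & Warmuth (2001),
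$$\tilde y_i=\phi_i^TA_i^{-1}\sum_{t<i}\phi_tY_t,\qquad A_i=\mathrm{Id}+\sum_{t\le i}\phi_t\phi_t^T. \tag{3.2}$$
Truncate it to $[-M,M]$. The choices in step 1 give forecasts $f_{ai}$, $a=1,\dots,N_*$, where $N_*\le n^C$.

3. **Combination.** Let $\bar\sigma^2=\sigma^2+4M^2$, and start from weights $\pi_{a0}=1$. Forecast
$$\hat m_i(\mathbf Z_i)=\hat y_i=\sum_a\pi_{a,i-1}f_{ai}\Big/\sum_a\pi_{a,i-1}.$$
With $e_i=Y_i-\hat y_i$ and $u_{ai}=(f_{ai}-\hat y_i)/(6\bar\sigma^2)$, update the weights by
$$\pi_{ai}=\pi_{a,i-1}\left\{1+u_{ai}e_i+u_{ai}^2(e_i^2-\bar\sigma^2)\right\}. \tag{3.3}$$

The update combines the product rule of Cesa-Bianchi, Mansour & Stoltz (2007) with the quadratic device of Catoni (2012), so that two moments suffice. The exponent $C(d,r)$ is large. The construction establishes the attainable rate and is not proposed as a practical algorithm.

## 4. Examples

### 4.1 The sunspot models

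Let $\mathbf Z_t=(Y_{t-1},\dots,Y_{t-8})$, rescaled so that $\mathcal Z$ covers the range of interest. Models (4.4), (4.5) and (4.6) of Xue & Yang (2006a) are additive coefficient, functional coefficient and single-index coefficient autoregressions. In their own model (4.4), $Y_{t-3}$ is both a tuning variable and a regressor, so their joint density assumption fails there too.

All three models have the form (1.3) with $k=1$, so they lie in a common class $\mathcal D(1,r)$. If any one of them holds, together with (A1) and (A2), the same forecaster has error $O(n^{-2\beta/(2\beta+1)})$. The unidentifiability of the single-index model costs nothing in the rate of prediction.

### 4.2 Smooth sums of large components

The functions

$$m_h(\mathbf z)=h^{-1}\sin(z_1+hz_2)-h^{-1}\sin z_1,\qquad 0<h\le1,$$

satisfy (A2) uniformly in $h$, although their two components diverge as $h\to0$. Bounds that depend on the norms of these components deteriorate, while Theorem 2 is uniform in $h$. The theorem applies in the same way to Hölder sums of a bounded number of terms $\alpha_j(|\mathbf z-\mathbf c_j|)$, whose unknown centers may be arbitrarily close.

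### 4.3 An unknown diffusion

Suppose that $m(t,\mathbf x)$ solves a backward Kolmogorov equation

$$\partial_tm+\sum_sb_s\partial_sm+\tfrac12\sum_{s,s'}a_{ss'}\partial_s\partial_{s'}m=0,$$

where $b$ and $a$ are unknown polynomials of bounded degree, and $a$ may be singular. Under (A1) and (A2), Theorem 2 gives the rate for a function of $\mathbf x$ alone. No representation of the form (1.3) is needed.

### 4.4 Linearity cannot be dropped

The nonlinear equations $m\,\partial_s\partial_{s'}m=\partial_sm\,\partial_{s'}m$, $s\neq s'$, tie every pair of variables. Their positive solutions are products of univariate functions. However, every sum of product bump functions with disjoint supports also solves them. Such sums give the usual $d$-dimensional lower bound, so these equations bring no reduction in the rate.

## Appendix

### A.1 Known results and auxiliary lemmas

The letters $c$ and $C$ denote positive constants that may change between occurrences. We use the following facts.

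**(F1)** Jackson's theorem: under (A2), $\operatorname{dist}(m,\mathcal P_J)\le C(d,\beta)MJ^{-\beta}$.

**(F2)** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Let $e_\gamma$ be the orthonormal product Legendre polynomials, and put

$$F_Jf=\sum_\gamma\prod_s\{1-\chi(\gamma_s/J)\}\,\langle f,e_\gamma\rangle e_\gamma.$$

Then $\|F_Jf\|_\infty\le C\|f\|_\infty$. Indeed, in one variable the second-order Cesàro means are positive operators that preserve constants (Fejér 1909). Three summations by parts write $F_J$ as a combination of $O(J)$ such means with coefficients $O(J^2\cdot J^{-3})$. The general case follows by tensor products. Since $F_J$ fixes $\mathcal P_J$, and $\sum_{e_\gamma\in\mathcal P_J}e_\gamma^2\le(J+1)^{2d}$, we get

$$\|f-F_Jf\|_\infty\le C\operatorname{dist}(f,\mathcal P_J),\qquad \|p\|_\infty\le(J+1)^d\|p\|_2\quad(p\in\mathcal P_J). \tag{A.1}$$

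**(F3)** A family of $s\ge\nu$ real polynomials of degree at most $e$ in $\nu\ge2$ variables has at most $(50se/\nu)^\nu$ sign vectors in $\{-,0,+\}^s$ (Matoušek 2002, Theorem 6.2.1).

**(F4)** Every $N$-dimensional space of continuous functions on a cube has a basis $u_1,\dots,u_N$ that is orthonormal under some probability measure on the cube and satisfies $\sum_iu_i^2\le N$ everywhere (Kiefer & Wolfowitz 1960).

**(F5)** Riquier's existence theorem (Riquier 1910; Ritt 1950, Chapter VIII), in the setting of Section 2.5. Let $\mathbf z_0$ be a point at which no coefficient of the reduced monic Gröbner basis of $I$ has a pole. For every convergent series $\sum_{\delta\in\Gamma}c_\delta(\mathbf z-\mathbf z_0)^\delta$, there is exactly one analytic germ of a solution whose Taylor coefficients on $\Gamma$ are the $c_\delta$. Each of its Taylor coefficients is a fixed finite linear combination of the $c_\delta$.

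**(F6)** The Ehrenpreis–Malgrange–Palamodov theorem: $C^\infty(\mathbb R^d;\mathbb C)$ is an injective module over $\mathbb C[\partial_1,\dots,\partial_d]$ (see Oberst 1990).

We now prepare the main lemma. Give $\partial^\gamma$ the weight $w\cdot\gamma$, where $w=(1,r+1,\dots,(r+1)^{d-1})$. Distinct exponents in (2.1) have distinct weights. Let $\gamma_S$ be the exponent of largest weight in $P_S$, and let $a_S\not\equiv0$ be its coefficient.

There are finitely many possible patterns $(\gamma_S)_S$, and we fix one. Let the vector $\theta$ collect the coefficients of $g$ and of all $a_{S\gamma}$ with $w\cdot\gamma\le w\cdot\gamma_S$. Its length is at most $C(d,r)$. Put

$$\omega=\Big(g\prod_Sa_S\Big)^2\prod_{s=1}^d(1-z_s^2),\qquad \mu_\lambda=\Pi_J(m\omega^\lambda),\qquad D=(J+1)^d.$$

We identify $\mathcal P_J$ with $\mathbb R^D$ through the Legendre basis, and give matrices the Hilbert–Schmidt inner product.

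**Lemma A.1.** *For each $J\ge1$ there is a linear map $R(\theta,\lambda):\mathbb R^{D\times D}\to\mathbb R^H$, with $H\le CJ^{d+k}$, whose entries are polynomials in $(\theta,\lambda)$ of degree at most $CJ$. It has the following property. If $m$ is a continuous solution of the system with parameter $\theta$ and $\lambda>dJ$, then*

$$\mu_\lambda p^T\perp\ker R(\theta,\lambda)\quad\text{for all }p\in\mathcal P_J. \tag{A.2}$$

*Here $C=C(d,r)$.*

**Proof.** *Step 1: a filtration.* Regard $\mathbf z$, $\theta$ and $\lambda$ as indeterminates. Let $\Delta$ be one plus the total degree of $\omega$, and define

$$\mathcal R_j=\{q/\omega^j:\ q\in\mathbb R[\mathbf z,\theta,\lambda],\ \deg q\le\Delta j\},$$

with $\mathcal R_j=0$ for $j<0$. Then

$$\mathcal R_j\subset\mathcal R_{j+1},\qquad\mathcal R_i\mathcal R_j\subset\mathcal R_{i+j},\qquad\partial_s\mathcal R_j\subset\mathcal R_{j+1}.$$

The functions $z_s$, $\lambda\partial_s\omega/\omega$ and $a_{S\gamma}/a_S$ belong to $\mathcal R_1$.

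Let $\mathcal O_j$ be the space of operators $\sum_\gamma b_\gamma\partial^\gamma$ with $b_\gamma\in\mathcal R_{j-w\cdot\gamma}$. Since $w_s\ge1$, Leibniz's rule gives $\partial_s\circ\mathcal O_j\subset\mathcal O_{j+w_s}$. Hence $\mathcal O_i\circ\mathcal O_j\subset\mathcal O_{i+j}$. Also $a_S^{-1}P_S\in\mathcal O_{w\cdot\gamma_S}$, because its leading coefficient is 1 and its other terms have smaller weight.

*Step 2: matrices as differential operators.* Let $L$ be a linear map of $\mathcal P_J$. Apply $L$ in the variable $\mathbf y$ to Taylor's formula $p(\mathbf y)=\sum_\gamma\partial^\gamma p(\mathbf z)(\mathbf y-\mathbf z)^\gamma/\gamma!$, and then set $\mathbf y=\mathbf z$. This gives

$$Lp=\sum_{\gamma\in\{0,\dots,J\}^d}c_\gamma\,\partial^\gamma p,$$

where the $c_\gamma$ are polynomials of total degree at most $2dJ$ that depend linearly on $L$. Define

$$Q_L=\omega^{-\lambda}\circ\sum_\gamma(-\partial)^\gamma\circ\omega^\lambda c_\gamma=\sum_\gamma\prod_s\Big(-\partial_s-\frac{\lambda\partial_s\omega}{\omega}\Big)^{\gamma_s}\circ c_\gamma.$$

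By Step 1, $Q_L\in\mathcal O_j$ with $j=(w_1+\dots+w_d+2d)J$.

*Step 3: division.* Call an exponent $\delta$ *reduced* if there is no $S$ with $\delta\ge\gamma_S$ coordinatewise. A reduced exponent has at most $k$ coordinates that are $r$ or larger. So at most $CJ^k$ reduced exponents have weight at most $j$.

If a term $b\,\partial^\gamma$ of an element of $\mathcal O_j$ has $\gamma\ge\gamma_S$, subtract $b\,\partial^{\gamma-\gamma_S}\circ a_S^{-1}P_S$. The result stays in $\mathcal O_j$, and the term is replaced by terms of smaller weight. Carry out this procedure for $Q_L$ with $L$ in a basis of $\mathbb R^{D\times D}$, and extend linearly. We obtain

$$Q_L=\sum_SA_S\circ P_S+\omega^{-j}\sum_{\delta\text{ reduced},\ w\cdot\delta\le j}q_\delta\,\partial^\delta,\qquad\deg q_\delta\le\Delta j, \tag{A.3}$$

where the operators $A_S$ have coefficients in $\mathbb R[\mathbf z,\theta,\lambda,1/\omega]$. Let $R(\theta,\lambda)L$ list the coefficients of all the $q_\delta$, viewed as polynomials in $\mathbf z$. There are at most $CJ^k(\Delta j+1)^d$ of them, and each has degree at most $\Delta j$ in $(\theta,\lambda)$.

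*Step 4: integration by parts.* Now give $\theta$ and $\lambda$ their numerical values, and suppose that $R(\theta,\lambda)L=0$. The set $U=\{\mathbf z\in\mathcal Z:\omega>0\}$ is open and has full measure in $\mathcal Z$. By (A.3), $Q_Lm=0$ on $U$. Testing against $\omega^\lambda\varphi$ gives

$$\int m\,\omega^\lambda\sum_\gamma c_\gamma\,\partial^\gamma\varphi=0\qquad\text{for all }\varphi\in C_c^\infty(U).$$

Take $\varphi=p\,\chi(\omega/\epsilon)$ on $U$. The integrand differs from $m\omega^\lambda Lp$ only where $\omega\le2\epsilon$, and there the difference is $O(\epsilon^{\lambda-dJ})$. Letting $\epsilon\to0$ yields $\langle\mu_\lambda,Lp\rangle=0$, which is (A.2). ■

The next lemma is the bound of Vovk (2001) and Azoury & Warmuth (2001), taken in expectation. Write $m_i=m(\mathbf Z_i)$.

**Lemma A.2.** *Under (A1) and (A2), the forecasts (3.2) satisfy, for every fixed vector $\mathbf a$,*

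$$\sum_iE(\tilde y_i-m_i)^2\le\sum_iE(\mathbf a^T\phi_i-m_i)^2+|\mathbf a|^2+\bar\sigma^2E\log\det A_n.$$

**Proof.** Put $\mathbf b_i=\sum_{t\le i}\phi_tY_t$, $\Phi_i=\mathbf b_i^TA_i^{-1}\mathbf b_i$ and $h_i=\phi_i^TA_i^{-1}\phi_i$. With $\mathbf v=A_i^{-1}\mathbf b_{i-1}$,

$$\mathbf b_{i-1}^TA_i^{-1}\mathbf b_{i-1}=2\mathbf v^T\mathbf b_{i-1}-\mathbf v^TA_{i-1}\mathbf v-\tilde y_i^2\le\Phi_{i-1}-\tilde y_i^2.$$

Hence $\tilde y_i^2-2Y_i\tilde y_i\le\Phi_{i-1}-\Phi_i+Y_i^2h_i$. Sum over $i$, use $-\Phi_n\le\mathbf a^TA_n\mathbf a-2\mathbf a^T\mathbf b_n$, and take expectations. The quantities $\tilde y_i$, $\phi_i$ and $h_i$ are $\mathcal F_{i-1}$-measurable, and $E(Y_i^2\mid\mathcal F_{i-1})\le\bar\sigma^2$. Finally, $h_i\le-\log(1-h_i)=\log\det A_i-\log\det A_{i-1}$. ■

**Lemma A.3.** *Under (A1) and (A2), the combination in Section 3 satisfies, for every $a$,*

$$\sum_iE(\hat y_i-m_i)^2\le\sum_iE(f_{ai}-m_i)^2+12\bar\sigma^2\log N_*.$$

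**Proof.** We have $u_{ai}^2\bar\sigma^2\le1/36$ and $1+x+x^2\ge3/4$, so each factor in (3.3) exceeds $1/2$. Also $\sum_a\pi_{a,i-1}u_{ai}=0$ and $E(e_i^2\mid\mathcal F_{i-1})\le\bar\sigma^2$. The total weight is therefore a supermartingale, and $E\log\pi_{an}\le\log N_*$.

For all real $x$, $\log(1+x+x^2)\ge x-x^2$. For $x\ge-1/2$ this follows from the same bound for $\log(1+x)$. For $x<-1/2$ it follows from $\log(3/4)>-3/4$. Consequently,

$$E\Big(\log\frac{\pi_{ai}}{\pi_{a,i-1}}\,\Big|\,\mathcal F_{i-1}\Big)\ge u_{ai}(m_i-\hat y_i)-3\bar\sigma^2u_{ai}^2=\frac{(\hat y_i-m_i)^2-(f_{ai}-m_i)^2}{12\bar\sigma^2}.$$

Summing over $i$ completes the proof. ■

### A.2 Proofs of Theorems 1 to 4

#### A.2.1 Proof of Theorem 1

Fix a pattern and an admissible $\theta$. We first extend (A.2) to small $\lambda$. The rank of $R(\theta,\lambda)$ equals its maximum over $\lambda$, say $\kappa$, except at finitely many values of $\lambda$.

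Fix a solution $m$ and $p\in\mathcal P_J$, and append $\mu_\lambda p^T$ to the matrix of $R$ as one more row. By (A.2), all minors of order $\kappa+1$ vanish for $\lambda>dJ$. These minors are holomorphic in $\operatorname{Re}\lambda>0$, so they vanish for all $\lambda>0$. Thus (A.2) holds for all $\lambda>0$ outside a finite set that does not depend on $m$.

For $\eta>0$, put $\mathcal K=R^TR(\eta\,\mathrm{Id}+R^TR)^{-1}$. Define a symmetric $D\times D$ matrix $B_J=B_J(\theta,\lambda,\eta)$ by

$$\langle B_Jf,f'\rangle=\frac1D\sum_{e_\gamma\in\mathcal P_J}\big\langle\mathcal K(fe_\gamma^T),\,f'e_\gamma^T\big\rangle.$$

Since $0\le\mathcal K\le\mathrm{Id}$ and $\mathcal K$ has rank at most $H$,

$$0\le B_J\le\mathrm{Id},\qquad\operatorname{tr}B_J=\operatorname{tr}\mathcal K/D\le CJ^k. \tag{A.4}$$

As $\eta\to0$, $\mathcal K$ tends to the projection onto $(\ker R)^\perp$. By (A.2), the limit of $B_J$ then fixes $\mu_\lambda$ for every solution. Moreover,

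$$\|\mu_\lambda-\Pi_Jm\|_2\le\|m\|_\infty\|\omega^\lambda-1\|_2,$$

and the last norm tends to zero as $\lambda\to0$. So, given $\delta>0$ and $n$, we can choose first $\lambda$ and then $\eta$ such that all solutions satisfy

$$\|(\mathrm{Id}-B_J)\Pi_Jm\|_2\le\delta\|m\|_\infty,\qquad J\le2n. \tag{A.5}$$

For (a), fix $J$ and take a subsequential limit of $B_J$ as $\delta\to0$. The limit satisfies (A.4) and fixes every $\Pi_Jm$. Its eigenspace for the eigenvalue 1 has dimension at most its trace.

For (b), take $\delta=\{4n(2n+1)^d\}^{-1}$ and $\tau=\delta(2n+1)^{-d}$. Each entry of $B_J$, $J\le2n$, lies in $[-1,1]$. It is a ratio of polynomials in $(\theta,\lambda,\eta)$ of degree at most $n^C$, with the positive denominator $\det(\eta\,\mathrm{Id}+R^TR)$. Consider all polynomials

$$\text{numerator}-i\tau\cdot\text{denominator},\qquad i\in\mathbb Z,\quad|i|\le1/\tau.$$

There are at most $n^C$ of them, in a bounded number of variables. By (F3) they have at most $n^C$ sign vectors.

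For each pattern and each sign vector realized with $\eta>0$, choose one parameter value. Parameters with the same sign vector give matrices that differ by at most $\tau$ in each entry, and so by at most $\delta$ in operator norm. Hence, for every $m\in\mathcal D(k,r)$, one of the chosen values satisfies (A.5) with $2\delta$ in place of $\delta$.

For each chosen value, let $E_J$ be spanned by the eigenvectors of $B_{2J}$ with eigenvalue above $1/2$, and put $V_J=F_JE_J$. These sequences form $\mathcal L_{n,k}$. By (A.4), $\dim V_J\le CJ^k$.

For the value that fits $m$, the $L^2$ distance from $\Pi_{2J}m$ to $E_J$ is at most $4\delta\|m\|_\infty$. The map $F_J$ is an $L^2$ contraction, and $F_J\Pi_{2J}m=F_Jm$. The second inequality in (A.1) therefore gives $\operatorname{dist}(F_Jm,V_J)\le\|m\|_\infty/n$. The first inequality in (A.1) now gives (2.3). ■

#### A.2.2 Proof of Theorem 2

Take the sequence that Theorem 1(b) provides for $m$. Let $\ell$ be the largest integer with $2^\ell\le n^{1/(2\beta+k)}$. By (2.3), (F1) and the inequality $2^{\ell\beta}\le n$, there are $v_j\in V_{2^j}$ with

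$$\|m-v_j\|_\infty\le C2^{-j\beta},\qquad0\le j\le\ell.$$

Put $v_{-1}=0$. The increment $v_j-v_{j-1}$ lies in $W_j$ and has supremum norm at most $C2^{-j\beta}$. Since $\psi_j$ is orthonormal under a probability measure, the coefficient vector of the increment has Euclidean norm at most $C2^{-j\beta}$. By (3.1), $v_\ell=\mathbf a^T\phi$ with

$$|\mathbf a|^2\le Cn\sum_{j\le\ell}2^{-2j\beta}e^{-(\ell-j)^2}\le Cn2^{-2\ell\beta}.$$

Let $N_j=\dim W_j\le C2^{jk}$. The $j$th diagonal block of $A_n$ has trace at most $N_j(1+e^{(\ell-j)^2})$. Fischer's determinant inequality and the arithmetic-geometric mean inequality give

$$\log\det A_n\le\sum_{j\le\ell}N_j\log\big(1+e^{(\ell-j)^2}\big)\le C2^{\ell k}.$$

Truncation to $[-M,M]$ does not increase the error. Lemmas A.2 and A.3 therefore yield

$$\mathrm{ASPE}_n\le C\Big(2^{-2\ell\beta}+\frac{2^{\ell k}+\log n}{n}\Big)\le Cn^{-2\beta/(2\beta+k)}.$$

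For the lower bound, note that every continuous function of $z_1,\dots,z_k$ lies in $\mathcal D(k,1)$, because each $S$ contains an index $s>k$, for which $\partial_sm=0$. Apply the lower bound of Stone (1982), with uniform design and Gaussian errors, together with (2.2). ■

#### A.2.3 Proof of Theorem 3

(a) Modulo $I$, the operators of order at most $J$ form a space of dimension $O(J^k)$ over the field of rational functions. So, for $|S|=k+1$, the $\partial^\gamma$ supported in $S$ are linearly dependent modulo $I$. Clearing denominators gives a nonzero $P_S=\sum_iA_i\circ P_i$ in which all coefficients are polynomials. After an affine map of the cube onto $\mathcal Z$, we have $\mathcal M\subset\mathcal D(k,r)$ for some $r$, and Theorem 2 applies.

(b) Take $\mathbf z_0$ as in (F5), and translate it to the origin. Write $\|\cdot\|_t$ for the $L^2$ norm under Lebesgue measure on $t\mathcal Z$. We construct a space of solutions, of dimension of order $J^k$, on which each derivative costs little more than a factor $J$.

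*Step 1: solutions on a common domain.* For $c\in\ell^1(\Gamma)$, let $u_\gamma(c)$ be the Taylor coefficients of the solution in (F5). The sets

$$\{c:\ |u_\gamma(c)|\le i^{1+|\gamma|}\text{ for all }\gamma\},\qquad i=1,2,\dots,$$

are closed, convex and symmetric, and they cover $\ell^1(\Gamma)$. By Baire's theorem one of them contains a ball around zero. Hence $|u_\gamma(c)|\le C\rho^{-|\gamma|}\|c\|_1$ for some $0<\rho\le1$. All these solutions are therefore holomorphic on the polydisc of radius $\rho$, and are bounded by $C\|c\|_1$ on the closed polydisc $\Omega$ of radius $\rho/2$.

Put $t_1=\rho/4$ and fix $t_0\in(0,t_1)$. Let $\mathcal E_J$ be the space of these solutions whose data are supported in $\{|\delta|\le J\}$. Its dimension is $N\asymp J^k$. We claim that, for large $J$,

$$\sup_\Omega|u|\le e^{CJ}\|u\|_{t_0}\qquad(u\in\mathcal E_J). \tag{A.6}$$

Normalize $\|c\|_1=1$, so that $|u_\delta|\ge1/N$ for some $|\delta|\le J$. Fix an integer $q\ge1$ with $2^q>e^dq/t_0$. Let $p$ be the part of the Taylor series of $u$ that lies in $\mathcal P_{qJ}$. Then $|u-p|\le C2^{-qJ}$ on $t_0\mathcal Z$.

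By the classical Bernstein–Walsh bound, a univariate polynomial of degree $s$ that is bounded by 1 on $[-1,1]$ has modulus at most $(|\zeta|+\sqrt{1+|\zeta|^2})^s\le e^{s|\zeta|}$ at $\zeta\in\mathbb C$. Apply this in each variable. Cauchy's estimate at radius $t_0/q$, followed by (A.1), gives

$$1/N\le(q/t_0)^Je^{dJ}\max_{t_0\mathcal Z}|p|\le C(e^dq/t_0)^J(qJ+1)^d\big(\|u\|_{t_0}+C2^{-qJ}\big).$$

By the choice of $q$, the contribution of the last term is below $1/(2N)$ for large $J$. This proves (A.6).

*Step 2: slow growth across most cubes.* Let $G_t$ be the Gram matrix of a fixed basis of $\mathcal E_J$ under $\|\cdot\|_t$. The function $\Psi(t)=\log\det G_t$ is nondecreasing. By (A.6) it increases by at most $CJN$ on $[t_0,2t_1]$. Thus

$$\int_{t_0}^{t_1}\{\Psi(t+s)-\Psi(t)\}\,dt\le CJNs\qquad(0<s\le t_1).$$

Fix $0<\epsilon\le1/3$. Put $\Lambda=J^{1+\epsilon}$ and $s_j=2^{-j}t_1$ for $0\le j\le\lceil\log_2\Lambda\rceil$. By Markov's inequality,

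$$\sum_j\frac{\Psi(t+s_j)-\Psi(t)}{2\Lambda s_j}\le\frac N2 \tag{A.7}$$

for all $t\in[t_0,t_1]$ outside a set of measure $O(J^{-\epsilon}\log J)$. By the Borel–Cantelli lemma, almost every $t$ satisfies (A.7) for all large powers of two $J$. Fix such $t$ and $J$.

The eigenvalues of $G_{t+s_j}$ relative to $G_t$ are at least 1. The number of them that exceed $e^{2\Lambda s_j}$ is at most the $j$th term of (A.7). Intersect, over $j$, the spans of the remaining eigenvectors. This gives a subspace $\mathcal E'$ of dimension $N'\ge N/2$ on which $\|u\|_{t+s_j}\le e^{\Lambda s_j}\|u\|_t$ for every $j$. By monotonicity,

$$\|u\|_{t+s}\le e^{1+2\Lambda s}\|u\|_t\qquad(u\in\mathcal E',\ 0\le s\le t_1). \tag{A.8}$$

*Step 3: derivatives.* Let $u\in\mathcal E'$ with $\|u\|_t=1$, and let $\mathbf v\in\mathcal Z$. The function $f(\zeta)=\log\|u(\cdot+\zeta\mathbf v)\|_t$ is subharmonic near the disc $|\zeta|\le t_1$. We have $f(\zeta)\le1+2\Lambda|\zeta|$ on the real diameter by (A.8). For large $J$ the same bound holds on the circle by (A.6).

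In the closed upper half-plane, $\operatorname{Re}(-i\zeta)^{1-\epsilon}\ge|\zeta|^{1-\epsilon}\sin(\pi\epsilon/2)$. Since $t_1\le1$, the maximum principle gives, in the upper half-disc,

$$f(\zeta)\le1+\frac{2\Lambda\operatorname{Re}(-i\zeta)^{1-\epsilon}}{\sin(\pi\epsilon/2)}.$$

The lower half-disc is treated in the same way. As $(1+3\epsilon)(1-\epsilon)\ge1+\epsilon$, it follows that $f\le C$ on the circle $|\zeta|=J^{-1-3\epsilon}$.

Cauchy's formula now gives $\|\partial_{\mathbf v}^bu\|_t\le C_bJ^{(1+3\epsilon)b}$ for every $b$. By polarization, the same bound holds for all partial derivatives of order $b$. Sobolev embedding then gives, on $t\mathcal Z$,

$$\|u\|_{C^b}\le C_bJ^{(1+3\epsilon)(b+d)}\|u\|_\infty\qquad(u\in\mathcal E').$$

Use the interpolation inequality $\|u\|_{C^\beta}\le C\|u\|_\infty^{1-\beta/b}\|u\|_{C^b}^{\beta/b}$ with $b$ large. For each $\beta>0$ we obtain

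$$\|u\|_{C^\beta}\le CJ^{(1+4\epsilon)\beta}\|u\|_\infty\qquad(u\in\mathcal E'). \tag{A.9}$$

*Step 4: testing.* Apply (F4) to $\mathcal E'$ on $t\mathcal Z$. This gives a probability measure $\nu$ and a basis $u_1,\dots,u_{N'}$. For $\varsigma\in\{\pm1\}^{N'}$, put $u_\varsigma=\sum_i\varsigma_iu_i$.

By (A.9) with $\beta=1$, there is a grid of at most $CJ^C$ points on which every $u\in\mathcal E'$ reaches half of its supremum norm. Since $\sum_iu_i^2\le N'$, Hoeffding's inequality shows that at least half of the sign vectors satisfy $\|u_\varsigma\|_\infty\le C\sqrt{N'\log J}$. A Hamming ball of radius $N'/4$ has at most $2^{N'}e^{-N'/8}$ points. We can therefore select at least $e^{N'/8}/2$ of these vectors with mutual Hamming distances at least $N'/4$.

Put $m_\varsigma=c_0n^{-1/2}u_\varsigma$ for the selected vectors. Take $J$ to be the largest power of two not exceeding $n^{1/\{2\beta(1+5\epsilon)+k\}}$. By (A.9), the $m_\varsigma$ satisfy (A2) for large $n$. Their mutual squared distances in $L^2(\nu)$ lie between $c_0^2N'/n$ and $4c_0^2N'/n$.

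With i.i.d. design $\nu$ and $N(0,\sigma^2)$ errors, the Kullback–Leibler divergences are at most $2c_0^2N'/\sigma^2$. For small $c_0$, Fano's inequality (Tsybakov 2009, Chapter 2) and (2.2) give $\mathfrak R_n(\mathcal M)\ge cJ^k/n$. Let $\epsilon$ and $t_0$ tend to zero along sequences. The exceptional values of $t$ form a null set that does not depend on $\beta$. Together with (a), this proves (b). ■

#### A.2.4 Proof of Theorem 4

(a) For $m\in\mathcal M$, let $m_{\mathbf a,j}$ be the homogeneous Taylor term of degree $j$ at $\mathbf a$. It is the limit in $C^\infty$, as $t\to0$, of

$$t^{-j}\Big\{m(\mathbf a+t\mathbf z)-\sum_{i<j}t^im_{\mathbf a,i}(\mathbf z)\Big\}.$$

By induction it belongs to $\mathcal M_j$, the space of homogeneous polynomials of degree $j$ in $\mathcal M$.

Let $I_j$ consist of the homogeneous polynomials $p$ of degree $j$ with $p(\partial)\mathcal M_j=0$. For $p\in I_j$ and $m\in\mathcal M$, we have $p(\partial)m(\mathbf a)=p(\partial)m_{\mathbf a,j}=0$. So $I_*=\bigoplus_jI_j$ is the ideal spanned by all homogeneous operators that annihilate $\mathcal M$. The pairing $(p,f)\mapsto p(\partial)f$ is nondegenerate in each degree. Hence every polynomial solution of $I_*$ belongs to $\mathcal M$.

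Take a finite set of homogeneous generators of $I_*$ as the system. By Hilbert's theorem, its functional dimension $k$ is the dimension of the complex zero set $\mathcal V$ of $I_*$. We have $k\ge1$, since otherwise $\mathcal M$ would consist of polynomials of bounded degree. Theorem 3(a) gives the upper bound.

For the lower bound, use the proof of Theorem 3(b) with $\mathbf z_0=0$. Each homogeneous part of an element of $\mathcal E_J$ is a solution. By uniqueness in (F5), the parts of degree above $J$ vanish. Thus $\mathcal E_J\subset\mathcal M$. The lower bound on one cube $t\mathcal Z$ transfers to $\mathcal Z$ by scale invariance.

(b) For $\xi\ne0$, let $\mathfrak p(\xi)$ be the ideal of the complex line $\mathbb C\xi$. Suppose that (2.4) holds; we may take all $\xi_s\neq0$. For a large enough $a$, the homogeneous ideal $\prod_s\mathfrak p(\xi_s)^a\mathfrak p(\bar\xi_s)^a$ annihilates $\mathcal M$. Then $\mathcal V$ lies in finitely many lines, and $k=1$.

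Conversely, if $k=1$, the cone $\mathcal V$ is a finite union of lines $\mathbb C\xi_s$. The associated primes of $I_*\otimes\mathbb C$ are homogeneous, so they are among the $\mathfrak p(\xi_s)$ and the ideal of the origin. Primary decomposition gives

$$\mathfrak q:=\bigcap_s\mathfrak p(\xi_s)^a\subset I_*\otimes\mathbb C$$

for some $a$. The module $\mathbb C[\partial]/\mathfrak q$ embeds in $\bigoplus_s\mathbb C[\partial]/\mathfrak p(\xi_s)^a$. For $m\in\mathcal M$, fact (F6) extends the homomorphism $1\mapsto m$ to this direct sum. Hence $m=\sum_sm_s$, where $m_s$ is smooth and is annihilated by $\mathfrak p(\xi_s)^a$.

Fix $s$ and write $\xi=\xi_s$. After rescaling $\xi$ and relabeling the variables, its first coordinate is 1. Then $\mathfrak p(\xi)$ is generated by $D_i=\partial_i-\xi^{(i)}\partial_1$, $i\ge2$, and $D_iz_j=\delta_{ij}$ for $i,j\ge2$.

For exponents $\gamma$ in the variables $z_2,\dots,z_d$ with $|\gamma|=a-1$, put $f_\gamma=D^\gamma m_s/\gamma!$. Every $D_i$ annihilates $f_\gamma$, and $\mathfrak p(\xi)^{a-1}$ annihilates $m_s-\sum_{|\gamma|=a-1}\mathbf z^\gamma f_\gamma$. By descending induction,

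$$m_s=\sum_{|\gamma|<a}\mathbf z^\gamma f_\gamma,\qquad D_if_\gamma=0\quad(i\ge2).$$

The last equations say that $df_\gamma=(\partial_1f_\gamma)\,d(\xi^T\mathbf z)$. So $f_\gamma$ is a smooth function of $\xi^T\mathbf z$. If $\xi$ is not real, then $\xi^T\mathbf z$ ranges over $\mathbb C$, and the same identity shows that this function is entire. This proves (2.4).

(c) Under the additional invariance, $\mathcal V$ is invariant under positive rescaling of each coordinate. A point of $\mathcal V$ with two nonzero coordinates would then generate infinitely many lines. So every $\xi_s$ is a multiple of a coordinate vector. ■

## References

Azoury, K. S., Warmuth, M. K., 2001. Relative loss bounds for on-line density estimation with the exponential family of distributions. Mach. Learn. 43, 211–246.

Baraud, Y., Birgé, L., 2014. Estimating composite functions by model selection. Ann. Inst. H. Poincaré Probab. Statist. 50, 285–314.

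Bernstein, I. N., 1972. The analytic continuation of generalized functions with respect to a parameter. Funct. Anal. Appl. 6, 273–285.

Bréhard, F., Joldes, M., Lasserre, J.-B., 2019. On moment problems with holonomic functions. Proc. ISSAC 2019, 66–73.

Catoni, O., 2012. Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Statist. 48, 1148–1185.

Cesa-Bianchi, N., Mansour, Y., Stoltz, G., 2007. Improved second-order bounds for prediction with expert advice. Mach. Learn. 66, 321–352.

Chen, H., 1991. Estimation of a projection-pursuit type regression model. Ann. Statist. 19, 142–157.

Chen, R., Tsay, R. S., 1993. Functional-coefficient autoregressive models. J. Amer. Statist. Assoc. 88, 298–308.

Coutinho, S. C., 1995. A Primer of Algebraic D-modules. Cambridge University Press.

Doumèche, N., 2026. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532.

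Doumèche, N., Bach, F., Biau, G., Boyer, C., 2024a. Physics-informed machine learning as a kernel method. arXiv:2402.07514.

Doumèche, N., Bach, F., Biau, G., Boyer, C., 2024b. Physics-informed kernel learning. arXiv:2409.13786.

Fan, J., Yao, Q., Cai, Z., 2003. Adaptive varying-coefficient linear models. J. Roy. Statist. Soc. Ser. B 65, 57–80.

Fejér, L., 1909. Über die Laplacesche Reihe. Math. Ann. 67, 76–109.

Hastie, T. J., Tibshirani, R. J., 1993. Varying-coefficient models. J. Roy. Statist. Soc. Ser. B 55, 757–796.

Juditsky, A., Nemirovski, A., 2010. Nonparametric denoising signals of unknown local structure, II. Appl. Comput. Harmon. Anal. 29, 354–367.

Kiefer, J., Wolfowitz, J., 1960. The equivalence of two extremum problems. Canad. J. Math. 12, 363–366.

Koshizuka, T., Sato, I., 2025. Understanding generalization in physics informed models through affine variety dimensions. arXiv:2501.18879.

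Kruglikov, B., Lychagin, V., 2006. Dimension of the solutions space of PDEs. arXiv:math/0610789.

Lee, Y. K., Mammen, E., Park, B. U., 2012. Flexible generalized varying coefficient regression models. Ann. Statist. 40, 1906–1933.

Lipshitz, L., 1988. The diagonal of a D-finite power series is D-finite. J. Algebra 113, 373–378.

Liu, R., Yang, L., 2010. Spline-backfitted kernel smoothing of additive coefficient model. Econom. Theory 26, 29–59.

Maiorov, V. E., 1999. On best approximation by ridge functions. J. Approx. Theory 99, 68–94.

Matoušek, J., 2002. Lectures on Discrete Geometry. Springer, New York.

Oberst, U., 1990. Multidimensional constant linear systems. Acta Appl. Math. 20, 1–175.

Pinkus, A., 1996. TDI-subspaces of $C(\mathbb R^d)$ and some density problems from neural networks. J. Approx. Theory 85, 269–287.

Riquier, C., 1910. Les systèmes d'équations aux dérivées partielles. Gauthier-Villars, Paris.

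Ritt, J. F., 1950. Differential Algebra. American Mathematical Society, New York.

Schmidt-Hieber, J., 2020. Nonparametric regression using deep neural networks with ReLU activation function. Ann. Statist. 48, 1875–1897.

Stone, C. J., 1982. Optimal global rates of convergence for nonparametric regression. Ann. Statist. 10, 1040–1053.

Stone, C. J., 1985. Additive regression and other nonparametric models. Ann. Statist. 13, 689–705.

Stone, C. J., 1994. The use of polynomial splines and their tensor products in multivariate function estimation. Ann. Statist. 22, 118–171.

Tsybakov, A. B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

Vovk, V., 2001. Competitive on-line statistics. Internat. Statist. Rev. 69, 213–248.

Xia, Y., Li, W. K., 1999. On single-index coefficient regression models. J. Amer. Statist. Assoc. 94, 1275–1285.

Xue, L., Yang, L., 2006a. Estimation of semi-parametric additive coefficient model. J. Statist. Plann. Inference 136, 2506–2534.

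Xue, L., Yang, L., 2006b. Additive coefficient modeling via polynomial spline. Statist. Sinica 16, 1423–1446.
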